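\documentclass[11pt]{article}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage[title]{appendix}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\argmin}{argmin}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\Rad}{Rad}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\ind}{\mathbf 1}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\cV}{\mathcal V}
\newcommand{\fs}{f^\star}
\newcommand{\Ks}{K^\star}
\newcommand{\st}{s^\star}
\newcommand{\fin}{\hfill$\square$}

\title{Three events per cut-point: a sharp threshold for cut-point detection in the high-dimensional Cox model}
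\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many observed events are needed to locate the cut-points of a high-dimensional Cox model. The log hazard ratio is a sum of step functions of $p$ correlated features, with $K$ well-separated cut-points in total, and $K$ is proportional to the sample size $n$. The baseline hazard is unknown, and censoring may depend on the features. When $p=O(n)$, there is a sharp threshold at $3K$ events. Below it, no method can consistently locate any positive fraction of the cut-points. Above it, maximizing the partial likelihood over step functions locates them, on average, at the optimal rate for a single cut-point with all other parameters known. The constant $3$ is the same for all bounded effect sizes that allow a single cut-point to be located. We also obtain the exact threshold when $p$ is polynomially larger than $n$. Finally, we introduce an iteratively reweighted version of the binacox. It runs in polynomial time and, when a positive fraction of the features is active, attains the optimal rate with a bounded number of events per cut-point.

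\medskip\noindent
\emph{Keywords.} Cox model; Cut-point; Events per variable; Partial likelihood; Phase transition; Total variation
\end{abstract}

\section{Introduction}

Many prognostic scores compare each of several biomarkers with one or more thresholds, called cut-points. When these are learned from a cohort, one needs to know whether the cohort is large enough to determine them. For a Cox model with prespecified variables, sample size is commonly assessed by the number of events per variable \citep{peduzzi}. Searching for cut-points is known to put an extra burden on the data \citep{altman}. This paper computes that burden when there are many cut-points.

\paragraph{The cut-point detection problem.}
In fixed dimension, a single threshold can be estimated at rate $1/n$ \citep{pons,kosorok}. \citet{bussy} posed the problem of finding several cut-points in each of many features. Their method, the \emph{binacox}, bins the features and penalizes the partial likelihood by the binarsity of \citet{alaya}, a blockwise total variation. Related estimators are studied by \citet{petersen} and \citet{safari}. The theorems of Bussy et al.\ bound the prediction error and the error on some coefficients. The accuracy of the cut-points themselves is assessed by simulation, with 40 to 120 cut-points and between about 1 and 70 events per cut-point.

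\paragraph{General framework.}
An individual has features $X\in[0,1]^p$, an event time $T$ and a censoring time $U$, with $T$ and $U$ independent given $X$. We observe $n$ independent copies $(X_i,Z_i,\Delta_i)$ of $X$, $Z=\min(T,U)$ and $\Delta=\ind(T\le U)$. The number of observed events is
\[
m=\sum_{i=1}^n\Delta_i .
\]

\paragraph{High-dimensional survival analysis.}
The oracle inequalities of \citet{huang}, \citet{kong} and \citet{bussy} are informative only if the number of observations per nonzero coefficient diverges, and their constants deteriorate exponentially with the size of the log hazard ratio. Both features exclude a bounded number of events per cut-point: in that regime, as explained in Section~\ref{sec:theory}, the cut-points can be located only if the log hazard ratio has diverging variance. \citet{ye} allow a dimension proportional to $n$, but for linear effects. Even for one step function observed through Gaussian linear measurements, the guarantee of \citet{genzel} for total variation uses a polylogarithmic number of measurements per jump.

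The closest sharp results concern linear regression. \citet{wu} show that, for independent coefficients with a discrete-continuous law, the threshold for stable recovery at small noise is the information dimension. \citet{reeves}, following \citet{gamarnik}, prove an all-or-nothing transition for sparse binary coefficients. To our knowledge, no such threshold has been obtained for unknown cut-points, even in additive regression without censoring.

\paragraph{Main contribution.}
Suppose that there are $K\asymp n$ cut-points on $s$ features, with jumps of order $\kappa$, where $n^{-1/2}\ll\kappa\le1$. We show that the critical number of events is
\begin{equation}\label{eq:intro}
3K+2s\,\frac{\log_+(p/n)}{\log(n\kappa^2)},
\end{equation}
whenever this quantity is $O(n)$. As $m$ crosses it, the smallest achievable average localization error falls from a positive constant to the order $1/(n\kappa^2)$ (Theorems~\ref{th:upper} and~\ref{th:lower}). We also give a polynomial-time method which needs only $O(s\log(e+p/s))$ observations, with no factor $\log n$ (Theorem~\ref{th:algo}).

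Counting parameters would suggest two events per cut-point, one for the position and one for the jump. However, moving a cut-point by $h$ changes a step function by $\sqrt h$ in $L^2$. At resolution $t$ there are thus $t^{-2}$ positions and $t^{-1}$ jump sizes. An event measures the log hazard ratio with an error of order one, within a range of order $\sigma=\kappa\sqrt K$. So $\sigma^{3K}$ candidates must be told apart by $\sigma^m$ outcomes. To obtain the theorems, this count has to be made at every scale, for a discrete and correlated design, and with the unknown baseline and censoring pattern costing only a factor $e^{O(n)}$. Our constant $3=2+1$ is distinct from the weight three that a change-point position alone receives in Akaike's criterion \citep{ninomiya}.

\paragraph{Organization of the paper.}
Section~\ref{sec:model} defines the model and the two estimators, Section~\ref{sec:theory} states the results, and Section~\ref{sec:conclusion} discusses their limits. All proofs are in the appendices.

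\paragraph{Notation.}
We write $\log_+x=\max(\log x,0)$ and $P_ng=n^{-1}\sum_ig(X_i)$. An additive function $f(x)=\sum_jf_j(x_j)$ always has components with zero integral. We put $\norm{f_j}^2=\int_0^1f_j^2$ and $\norm f^2=\sum_j\norm{f_j}^2$. For a finite set $\cM\subset[0,1]$, $d(x,\cM)$ is the distance from $x$ to $\cM$, with $d(x,\emptyset)=1$. The Hausdorff distance is denoted by $\cH$. It equals $1$ if exactly one of the two sets is empty, and $0$ if both are.

\section{Model and method}\label{sec:model}

\subsection{Cox model with cut-points}

Let $\psi_\mu(x)=\ind(x>\mu)-(1-\mu)$. A step function with zero integral can be written
\[
\varphi=\sum_{k=1}^{K(\varphi)}\theta_k\psi_{\mu_k},\qquad 0<\mu_1<\dots<\mu_{K(\varphi)}<1,\quad\theta_k\ne0 .
\]
Its set of cut-points is $\cM(\varphi)$, and its total variation is $\TV(\varphi)=\sum_k|\theta_k|$. Fix $0<a<b$ and $\delta\in(0,1/3]$. Let $\cF_1$ consist of the zero function and of the step functions whose steps have length at least $\delta$ and whose jumps satisfy $a\le|\theta_k|\le b$. Let $\cF$ be the set of additive functions with components in $\cF_1$. For $f\in\cF$, put
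\[
K(f)=\sum_{j=1}^pK(f_j),\qquad s(f)=|\{j:f_j\ne0\}| .
\]
A nonzero $\varphi\in\cF_1$ satisfies $\TV(\varphi)\le B:=b/\delta$ and $\norm\varphi^2\ge\delta a^2/2$. Hence $\norm f^2$, $K(f)$ and $s(f)$ have the same order.

The conditional hazard of $T$ is
\[
\lambda^\star(t\mid X)=\lambda_0^\star(t)\,e^{\kappa\fs(X)},\qquad\fs\in\cF ,
\]
where the known number $\kappa\in(0,1]$ sets the order of magnitude of the effects. The function $\Lambda_0^\star(t)=\int_0^t\lambda_0^\star$ is finite and tends to infinity with $t$, but is otherwise arbitrary. We write $\Ks=K(\fs)$, $\st=s(\fs)$ and $\cM_j^\star=\cM(\fs_j)$. The error of estimated sets $\widehat\cM_1,\dots,\widehat\cM_p$ is
\[
\err(\widehat\cM)=\frac1{\st}\sum_{j=1}^p\Big\{\cH(\widehat\cM_j,\cM_j^\star)+\big||\widehat\cM_j|-|\cM_j^\star|\big|\Big\}.
\]
Like the two metrics of \citet{bussy}, it measures both misplaced cut-points and false detections.

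\subsection{Estimation procedure}

The negative log partial likelihood, divided by $n$, is
\[
\ell_n(f)=\frac1n\sum_{i=1}^n\Delta_i\log\sum_{k:Z_k\ge Z_i}e^{\kappa f(X_k)-\kappa f(X_i)} .
\]
Following \eqref{eq:intro}, we define the cost of $f\in\cF$ by
\[
Q(f)=3K(f)+2\gamma s(f),\qquad\gamma=\frac{\log_+(p/n)}{\log(n\kappa^2)} .
\]
For a fixed $\varepsilon\in(0,1/2)$, the first estimator is the best fit whose cost is covered by the observed events:
\begin{equation}\label{eq:mple}
\hat f\in\argmin\big\{\ell_n(f):f\in\cF,\ Q(f)\le(1-\varepsilon)m\big\},\qquad\widehat\cM_j=\cM(\hat f_j).
\end{equation}
It does not use $\Ks$, $\st$, the baseline hazard or the censoring distribution. Computing it is a combinatorial problem.

\subsection{Reweighted binarization}\label{sec:algo}

The second estimator solves only convex problems. Take the grid $\mu_l=l/n^3$, $0<l<n^3$, and candidates $f_j=\sum_l\theta_{j,l}\psi_{\mu_l}$. Such a fine grid merely simplifies the proof. The $\theta_{j,l}$ are the differences between consecutive one-hot coefficients, so $\sum_{j,l}\omega_{j,l}|\theta_{j,l}|$ is the total-variation part of the binarsity with weights $\omega_{j,l}$. We take as weight the \emph{distance to the current cut-points}. This differs from the reweighting of \citet{candes}, which is based on the sizes of the coefficients.

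Cut-points are extracted by a Haar filter, a post-processing idea used for the fused lasso by \citet{lin}. With $w=\delta/4$, put
\[
J_\varphi(x)=\int_x^{x+w}\varphi-\int_{x-w}^x\varphi,\qquad w\le x\le1-w .
\]
Repeatedly select a maximizer of $|J_\varphi|$ among the points at distance at least $2w$ from those already selected, as long as the maximum exceeds a level $\tau>0$. Call the resulting set $\cM_\tau(\varphi)$.

\medskip\noindent\textbf{Reweighted binacox.}
The inputs are a bound $\bar s\ge\st$, the level $\tau$ and a number $R_{\min}\ge1$. Start with $R=\bar s$ and $\widehat\cM_j=\emptyset$ for all $j$. While $R>R_{\min}$, repeat the following two steps.
\begin{enumerate}
\item Find $f$ minimizing $\ell_n$, up to an additive error of $1$, subject to
\begin{equation}\label{eq:constraints}
\max_j\sum_l|\theta_{j,l}|\le B,\qquad\sum_{j,l}d(\mu_l,\widehat\cM_j)\,|\theta_{j,l}|\le2BR .
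\end{equation}
\item Replace each $\widehat\cM_j$ by $\cM_\tau(f_j)$, and $R$ by $R/2$.
\end{enumerate}
In the first pass all weights equal one, as in the usual implementation of the binacox. There are at most $1+\log_2\bar s$ passes. Each minimizes, to constant accuracy, a convex function with polynomially bounded curvature over an explicit polytope. The running time is therefore polynomial in $n$ and $p$.

\section{Theoretical guarantees}\label{sec:theory}

Fix $A\ge2$. We let $n\to\infty$, and everything except $a,b,\delta,\varepsilon,A$ may vary with $n$. The letters $c,C,C_1,\dots$ denote positive constants that depend only on these five numbers and may change from one use to the next. ``With high probability'' means with probability tending to one. The results hold along every admissible sequence of models, and are therefore uniform.

\begin{assumption}\label{as:design}
$X_j=\Phi(Y_j)$, where $\Phi$ is the standard normal distribution function and $Y$ is a centered Gaussian vector with unit variances, whose covariance $\Sigma$ has eigenvalues in $[1/A,A]$.
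\end{assumption}

This is a Gaussian copula with features expressed on the quantile scale. It covers independent features and the Toeplitz design of \citet{bussy}. The estimators do not use $\Sigma$.

\begin{assumption}\label{as:signal}
$\Ks\le An$ and $\sigma:=\kappa\sqrt{\Ks}\to\infty$.
\end{assumption}

\begin{assumption}\label{as:prop}
$\Ks\ge n/A$ and $\gamma\le A$.
\end{assumption}

Under these assumptions $\sigma^2\asymp n\kappa^2$. Moving one cut-point by $h$ changes the log hazard by $O(\kappa)$ for a fraction $h$ of the population. The Kullback--Leibler divergence between the two laws of the sample is thus $O(n\kappa^2h)$. Consequently, a cut-point cannot be located to within $o(1/(n\kappa^2))$, even if all other parameters are known. In particular, the condition $\sigma\to\infty$ is necessary for consistency when $\Ks\asymp n$. For $\kappa=1$, the condition on $\gamma$ allows $p$ to be any fixed power of $n$.

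\subsection{Recovery above the threshold}

\begin{theorem}\label{th:upper}
Let Assumptions~\ref{as:design}--\ref{as:prop} hold. With high probability, if $(1-\varepsilon)m\ge3\Ks+2\gamma\st$, then the estimator \eqref{eq:mple} satisfies
\[
\err(\widehat\cM)\le\frac C{n\kappa^2}
\qquad\text{and}\qquad
\min_{1/C\le\alpha\le C}\frac{\norm{\hat f-\alpha\fs}^2}{\norm{\fs}^2}\le\frac C{n\kappa^2}.
\]
\end{theorem}

The proof is given in Appendix~\ref{app:upper}. The rate is the one for a single cut-point, with no logarithmic loss. For $\kappa=1$, the average Hausdorff error is $O(1/n)$, and all but a bounded number of the $p$ features receive exactly the right number of cut-points. The second inequality shows that the risk score is recovered up to a positive factor, which does not affect the ranking of patients.

\subsection{Impossibility below the threshold}

Let $q\ge1$ be an integer with $(2q+1)\delta\le1$, and let $\Ks=q\st$. We draw $\fs\in\cF$ from the following prior $\Pi$, in which all draws are independent. Form $\st$ disjoint groups of $N=\lfloor p/\st\rfloor$ features, and choose one active feature uniformly in each group. For $k=1,\dots,q$, its $k$th cut-point is uniform on $[\frac{2k-1}{2q+1},\frac{2k}{2q+1}]$ and its $k$th jump is uniform on $[a,b]$. The baseline hazard and the law of $(X,U)$ do not depend on $\fs$.

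A \emph{list procedure} returns at most $A\Ks$ pairs $(j,\mu)$. It may be randomized, and may know $\Pi$, the baseline hazard and the law of $(X,U)$. Let $F(h)$ be the number of true cut-points that lie within distance $h$ of a listed value for the same feature.

\begin{theorem}\label{th:lower}
Let Assumptions~\ref{as:design}--\ref{as:prop} hold, and let $\fs\sim\Pi$. Fix any list procedure and any $h=h_n\in(0,1]$. With high probability, if $m\le(1-\varepsilon)(3\Ks+2\gamma\st)$, then
\[
\frac{F(h)}{\Ks}\le\frac C{\log\{2p/(\st h)\}} .
\]
In particular, for any estimator, with high probability this bound on $m$ implies $\err(\widehat\cM)\ge c$.
\end{theorem}

The proof is given in Appendix~\ref{app:lower}. If $h\to0$, however slowly, the fraction of cut-points found tends to zero. If $p/\st\to\infty$, the choice $h=1$ shows that no positive fraction of the active features can even be identified.

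Theorems~\ref{th:upper} and~\ref{th:lower} establish the threshold \eqref{eq:intro}. It involves the observed events only, and it is the same whether or not the baseline hazard is known. If $p=O(n)$, then $\gamma\to0$ and the threshold is three events per cut-point. For example, suppose that each of $p$ features has one cut-point, that $\kappa=1$, and that there is no censoring. The minimax average error is of order $1$ for $n=2.99p$ and of order $1/n$ for $n=3.01p$.

\subsection{Recovery in polynomial time}

The last result does not require Assumption~\ref{as:prop}, so $p$ may grow faster than any power of $n$.

\begin{theorem}\label{th:algo}
Let Assumptions~\ref{as:design} and~\ref{as:signal} hold, and let $\st\le\bar s\le A\st$. There are constants $C_0$ and $\tau$, depending only on $a,b,\delta,A$, with the following property. Suppose that
\[
n\ge C_0\,\st\log(e+p/\st),
\]
and run the reweighted binacox with $R_{\min}=C_0/\kappa^2$. With high probability, if $m\ge n/A$, then
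\[
\err(\widehat\cM)\le\frac{C_0}{\st\kappa^2}.
\]
\end{theorem}

The proof is given in Appendix~\ref{app:algo}. When a positive fraction of the features is active, a sufficiently large constant number of events per cut-point thus gives the rate $1/(n\kappa^2)$ in polynomial time. No factor $\log n$ appears because each pass only has to halve the error, and the weights confine the search to the scale of the current error. All passes use the same data.

\section{Conclusion}\label{sec:conclusion}

Locating the cut-points of a high-dimensional Cox model takes three events per cut-point, plus $2\gamma$ events per active feature. Below this number the localization error cannot tend to zero, and above it the error has the optimal order.

The constant $3$ is attained here by a combinatorial estimator. The constant for the polynomial-time method is not sharp, and when $p/\st\to\infty$ that method needs more observations than Theorem~\ref{th:upper}, as do the known methods for sparse linear regression. Our bounds concern the average error rather than the worst feature, and we treat the marginal distributions of the features and the order of the effects as known. Finally, the results are asymptotic and their constants deteriorate as $\varepsilon\to0$. The threshold is therefore a limit on what can be learned, and practical sample sizes should be larger.

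\begin{appendices}

\section{Proof of Theorem~\ref{th:upper}}\label{app:upper}

\subsection{Preliminary results}

Throughout the appendices, $n$ and $\sigma$ are taken sufficiently large.

\paragraph{Additional notation.}
The variable $E_i=\Lambda_0^\star(T_i)e^{\kappa\fs(X_i)}$ is standard exponential and independent of $X_i$. Put
\[
V_i=-\log\Lambda_0^\star(T_i)=\kappa\fs(X_i)-\log E_i .
\]
Given $X_i$, the density of $V_i$ at $v$ is $\chi(\kappa\fs(X_i)-v)$, where $\chi(u)=\exp(u-e^u)$. For an additive function $f$, define
\[
D(f)=\kappa\min_{\alpha\in\R}\norm{f-\alpha\fs},\qquad
L(f)=\min_{G\text{ nondecreasing}}\frac1n\sum_{i=1}^n\Delta_i|\kappa f(X_i)-G(V_i)| .
\]
The minimizing $\alpha$ is denoted by $\alpha(f)$, and satisfies $|\alpha(f)|\le\norm f/\norm{\fs}$. We will show that a good partial likelihood forces $L(f)$ to be small, and that above the threshold this forces $D(f)$ to be bounded.

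\paragraph{Two known inequalities.}
Let $(Y_1,\dots,Y_p)$ be a centered Gaussian vector made of $p$ blocks, whose covariance is at most $r$ times its block-diagonal part in the semidefinite order. By Theorem~1(i) of \citet{chen}, all measurable $u_j\ge0$ satisfy
\begin{equation}\label{eq:cdp}
\E\prod_ju_j(Y_j)\le\prod_j\big(\E u_j(Y_j)^r\big)^{1/r}.
\end{equation}
The inequality of \citet{esseen} states that, for a random vector $\Xi$ in $\R^k$ and $t_0>0$,
\begin{equation}\label{eq:esseen}
\sup_y\P(\norm{\Xi-y}_\infty\le1)\le C(k,t_0)\int_{[-t_0,t_0]^k}|\E e^{\mathrm it^\top\Xi}|\,dt .
\end{equation}
We also use the elementary bound $\E e^{\Xi}\le\exp(e^M\E\Xi^2)$ for a centered real variable with $|\Xi|\le M$.

\subsection{Lemmas}

The first four lemmas do not need Assumption~\ref{as:prop}. All six are proved in Section~\ref{sec:lemproofs}.

\begin{lemma}\label{lem:geometry}
Let $\varphi$ be a step function, $\varphi'\in\cF_1$, $\alpha\in\R$ and $t=\norm{\varphi-\alpha\varphi'}$.
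\begin{enumerate}
\item[(i)] If $|\alpha|aw\ge2\tau$, then
$\cH(\cM_\tau(\varphi),\cM(\varphi'))+\big||\cM_\tau(\varphi)|-K(\varphi')\big|\le Ct^2/\tau^2$.
In particular, $\cM_\tau(\varphi')=\cM(\varphi')$ for $\tau\le aw/2$.
\item[(ii)] If $\alpha=1$, $\varphi\in\cF_1$ and $K(\varphi)=K(\varphi')$, then $|\mu_k-\mu_k'|\le Ct^2$ and $|\theta_k-\theta_k'|\le Ct$ for all $k$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:design}
For every additive step function $f$ with $\max_j\TV(f_j)\le2B$, the following hold.
\begin{enumerate}
\item[(i)] $\E f(X)^2\le A\norm f^2$.
\item[(ii)] For all $y$, both $\P(|\kappa f(X)-y|\le1)$ and $\E\chi(\kappa f(X)-y)$ are at most $C/(1+\kappa\norm f)$.
\item[(iii)] For each $\eta\in(0,1)$ there is a set $\cV$, not depending on $f$, such that $\P(V\notin\cV)\le\eta/2$ and
\[
\P\big(|\kappa f(X)-y|\le r\mid V=v\big)\le C_\eta\,r/D(f)\qquad(v\in\cV,\ y\in\R,\ r\ge1).
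\]
\end{enumerate}
\end{lemma}

For fixed $\eta$, at most $\eta n$ of the $V_i$ fall outside $\cV$ with high probability.

\begin{lemma}\label{lem:max}
Fix signs $\xi_i\in\{-1,1\}$, a feature $j$ and an interval $I\subset[0,1]$. The variable
\[
S_j(I)=\sup_{x,x'\in I}\Big|\sum_i\xi_i(\psi_x-\psi_{x'})(X_{i,j})\Big|
\]
satisfies $\E e^{\lambda S_j(I)}\le16\exp(C_{\bar\lambda}\lambda^2n|I|)$ for $0\le\lambda\le\bar\lambda$.
\end{lemma}

Since $\psi_1=0$, the variable $S_j([0,1])$ also bounds $\sup_x|\sum_i\xi_i\psi_x(X_{i,j})|$. The next lemma replaces the usual curvature bound for the partial likelihood. It requires no bound on the log hazard ratio.

\begin{lemma}\label{lem:pl}
With high probability, for all $f$ with $\ell_n(f)\le\ell_n(\fs)+1$ and all $u\ge8$,
\[
0\le\tfrac12L(f)\le C+\frac mn\log\frac u\sigma+4P_n\log\Big(1+\frac{\kappa|f|}u\Big).
\]
\end{lemma}

We now discretize $\cF$. Two elements of $\cF_1$ belong to the same cell if they have the same number of cut-points and the same values of $\lfloor\sigma^2\mu_k\rfloor$ and $\lfloor\sigma\theta_k\rfloor$ for every $k$. Let $\cN_1$ contain one representative of each cell. Taking products gives cells in $\cF$, with a set $\cN$ of representatives. If $\tilde f$ represents $f$, then $Q(\tilde f)=Q(f)$ and $\norm{f_j-\tilde f_j}\le C/\sigma$. Under Assumption~\ref{as:prop}, it follows that
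\begin{equation}\label{eq:cell}
K(f)\le n\quad\Longrightarrow\quad\kappa\norm{f-\tilde f}\le C,\quad\kappa\norm{\tilde f}\le C\sigma,\quad|\alpha(\tilde f)|\le C .
\end{equation}

\begin{lemma}\label{lem:count}
For $D\ge1$ and $0\le Q\le n$, at most $C^nD^Q$ functions $\tilde f\in\cN$ satisfy $Q(\tilde f)\le Q$ and $D(\tilde f)\le2D$.
\end{lemma}

\begin{lemma}\label{lem:fluct}
Fix $t\ge1$, a representative $\tilde f$ with $K(\tilde f)\le n$, and an additive function $g$ whose components are bounded by a constant. Each of the following holds with probability at least $1-e^{-nt}$:
\[
\sup_{f\text{ in the cell of }\tilde f}\kappa P_n|f-\tilde f|\le Ct,\qquad\kappa P_n|g|\le Ct(1+\kappa\norm g).
\]
\end{lemma}

\subsection{Proof of Theorem~\ref{th:upper}}

Set $\eta=\varepsilon/A$. We work on the event where Lemma~\ref{lem:pl} holds, at most $\eta n$ of the $V_i$ lie outside $\cV$, and $Q(\fs)\le(1-\varepsilon)m$. There $\ell_n(\hat f)\le\ell_n(\fs)$ and $m\ge3n/A$, so that $\varepsilon m\ge3\eta n$. Let $\tilde f$ represent $\hat f$.

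\paragraph{Bound for $D(\tilde f)$.}
Let $D_0$ be a large power of two. Suppose that $D\le D(\tilde f)<2D$ for a power of two $D\ge D_0$. Suppose also that both conclusions of Lemma~\ref{lem:fluct} hold for this cell, with $g=\tilde f$ and $t=3\log D$. Then $\kappa P_n|\hat f|\le C\sigma\log D$, and Lemma~\ref{lem:pl} with $u=\sigma$ gives
\[
L(\tilde f)\le L(\hat f)+\kappa P_n|\hat f-\tilde f|\le C\log D .
\]
Take a function $G$ attaining $L(\tilde f)$. Since $|\kappa\tilde f|\le Bn$, we may truncate $G$ at $\pm Bn$ without increasing any residual. Rounding it to integers then increases each residual by at most one. By Markov's inequality, at most $\eta n$ events have a residual larger than $r=C_1\log D$. We discard these, as well as the indices with $V_i\notin\cV$. We obtain a set $I$ of at least $m-2\eta n$ indices and a nondecreasing integer-valued $G$, with $|G|\le Bn+1$, such that
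\begin{equation}\label{eq:bad}
V_i\in\cV\quad\text{and}\quad|\kappa\tilde f(X_i)-G(V_i)|\le r\qquad\text{for all }i\in I .
\end{equation}

Now regard $\tilde f$ and the integer $m$ as fixed. The existence of such a pair $(I,G)$ is then an event that depends only on the $(X_i,V_i)$. Condition on $V_1,\dots,V_n$, which leaves the $X_i$ independent. There are at most $2^n$ sets $I$, and at most $2^{n+2Bn+3}$ vectors $(G(V_i))_{i\le n}$, by monotonicity. By Lemma~\ref{lem:design}(iii), the event has probability at most
\[
C^n(C_\eta r/D)^{m-2\eta n}\le(C\log D)^nD^{-m+2\eta n},
\]
provided that $D_0$ is large enough to ensure $C_\eta r\le D$.

We add the failure probabilities in Lemma~\ref{lem:fluct}, and sum over $\tilde f$ by Lemma~\ref{lem:count}, then over $m$ and $D$. The probability that our event holds and $D(\tilde f)\ge D_0$ is at most
\begin{multline*}
\sum_{3n/A\le m\le n}\ \sum_DC^nD^{(1-\varepsilon)m}\big\{(C\log D)^nD^{-m+2\eta n}+2D^{-3n}\big\}\\
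\le n\sum_D\Big\{\Big(\frac{C\log D}{D^\eta}\Big)^n+2\Big(\frac C{D^2}\Big)^n\Big\}.
\end{multline*}
The sums are over powers of two $D\ge D_0$. For a sufficiently large constant $D_0$, the total is at most $e^{-n}$. We may therefore assume that $D(\tilde f)<D_0$.

\paragraph{The scale factor.}
Put $\alpha=\alpha(\tilde f)$ and $g=\hat f-\alpha\fs$. By \eqref{eq:cell}, $|\alpha|\le C$ and $\kappa\norm g\le C$. Lemma~\ref{lem:count} leaves at most $C^n$ possibilities for $\tilde f$. Apply Lemma~\ref{lem:fluct}, with a large constant $t$, to all their cells, to the functions $\tilde f-\alpha(\tilde f)\fs$, and to $\fs$. With high probability,
\[
\kappa P_n|g|\le C,\qquad\kappa P_n|\hat f|\le C(1+|\alpha|\sigma).
\]
Lemma~\ref{lem:pl} with $u=8(1+|\alpha|\sigma)$ now gives $0\le C+(m/n)\log(u/\sigma)$. Hence $u\ge c\sigma$, and $|\alpha|\ge c$.

Suppose that $\alpha<0$. Lemma~\ref{lem:pl} with $u=\sigma$ gives $L(\hat f)\le C$. We also have $\kappa\hat f(X_i)=\alpha V_i+\alpha\log E_i+\kappa g(X_i)$, and $\sum_i|\log E_i|\le Cn$ with high probability. So some nondecreasing $G$ satisfies
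\[
\frac1n\sum_i\Delta_i\big|G(V_i)+|\alpha|V_i\big|\le C .
\]
The map $v\mapsto G(v)+|\alpha|v$ increases at rate at least $c$. Thus at least $m/2$ of the $V_i$ lie in one interval of bounded length. The density of $V$ is at most $C/\sigma$ by Lemma~\ref{lem:design}(ii), so this has vanishing probability by the Dvoretzky--Kiefer--Wolfowitz inequality. Therefore $c\le\alpha\le C$.

Finally, apply Lemma~\ref{lem:geometry}(i) to each pair $\hat f_j,\fs_j$, with $\tau=\min(1,c)aw/2$. Since $\cM_\tau(\hat f_j)=\widehat\cM_j$, we get $\st\err(\widehat\cM)\le C\norm g^2\le C/\kappa^2$. Both claims follow from $\st\asymp\norm{\fs}^2\asymp n$.\fin

\subsection{Proofs of the lemmas}\label{sec:lemproofs}

\paragraph{Proof of Lemma~\ref{lem:geometry}.}
(i) The left side is bounded by a constant, so we may assume $t<\tau$. Put $g=\varphi-\alpha\varphi'$. A direct computation and the Cauchy--Schwarz inequality give
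\[
J_{\varphi'}(x)=\sum_k\theta_k'(w-|x-\mu_k'|)_+,\qquad|J_g|\le t,\qquad|J_g(x)-J_g(y)|\le4t\sqrt{|x-y|}.
\]
The open intervals $I_k=(\mu_k'-w,\mu_k'+w)$ are at distance at least $2w$ from each other. Outside them $|J_\varphi|<\tau$, whereas $|J_\varphi(\mu_k')|>\tau$. The rule therefore selects exactly one point $x_k$ in each $I_k$ and no other point, and $|J_\varphi(x_k)|\ge|J_\varphi(\mu_k')|$. Both values of $J_\varphi$ have the sign of $\alpha\theta_k'$, so
\[
|\alpha\theta_k'|\,|x_k-\mu_k'|\le4t\sqrt{|x_k-\mu_k'|} .
\]
Hence $|x_k-\mu_k'|\le t^2/\tau^2$, which proves (i).

(ii) Take $\tau=aw/2$. Again we may assume $t<\tau$. Then $x_k=\mu_k$, which gives the first bound. The second follows from $w\theta_k=J_\varphi(\mu_k)=\theta_k'(w-|\mu_k-\mu_k'|)+J_g(\mu_k)$.\fin

\paragraph{Proof of Lemma~\ref{lem:design}.}
By \eqref{eq:cdp}, $\E e^{tf(X)}\le\prod_j(\E e^{Atf_j(X_j)})^{1/A}$. Expanding at $t=0$ gives (i).

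We next show that, if the components of an additive function $g$ have oscillation at most one, then
\begin{equation}\label{eq:cf}
|\E e^{\mathrm ig(X)}|\le e^{-c\norm g^2}.
\end{equation}
Write $Y=W+W'$, where $W$ and $W'$ are independent centered Gaussian vectors and $W'$ has covariance $I_p/(2A)$. Given $W$, the features are independent. Let $v_j=\operatorname{Var}(g_j(X_j)\mid W_j)\in[0,1]$. The maximal correlation of a Gaussian pair is the absolute value of its correlation (Gebelein's inequality), and $\operatorname{corr}(Y_j,W_j)^2=1-1/(2A)$. Hence $\E v_j\ge\norm{g_j}^2/(2A)$. Applying $\cos x\le1-x^2/4$, $|x|\le1$, to the difference of two conditionally independent copies of $g_j(X_j)$ gives $|\E(e^{\mathrm ig_j(X_j)}\mid W_j)|\le e^{-v_j/4}$. The vector $W$ satisfies \eqref{eq:cdp} with $r=2A$. Thus
\[
|\E e^{\mathrm ig(X)}|\le\prod_j\big(\E e^{-Av_j/2}\big)^{1/(2A)}\le\prod_j(1-c\E v_j)^{1/(2A)},
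\]
which proves \eqref{eq:cf}.

Take $t_0=1/(3B)$ in \eqref{eq:esseen}. With $g=t\kappa f$, inequality \eqref{eq:cf} gives the first bound in (ii). The second follows because $\sum_{l\in\mathbb Z}\sup_{[l,l+1]}\chi<\infty$.

For (iii), take $g=\kappa(t_1\fs+t_2f)$, for which
\[
\norm g^2=\kappa^2\norm{\fs}^2\big(t_1+\alpha(f)t_2\big)^2+D(f)^2t_2^2 .
\]
By \eqref{eq:esseen} and \eqref{eq:cf}, the pair $(\kappa\fs(X),\kappa f(X))$ falls in any unit square with probability at most $C/(\sigma D(f))$. Let $\pi(v)=\E\chi(\kappa\fs(X)-v)$ be the density of $V$. Summing over squares, we get
\[
\P(|\kappa f(X)-y|\le r\mid V=v)
=\frac{\E\big[\chi(\kappa\fs(X)-v)\ind(|\kappa f(X)-y|\le r)\big]}{\pi(v)}
\le\frac{Cr}{\sigma\pi(v)D(f)} .
\]
By (i), $\E|V|\le C_1\sigma$. Take $\cV=\{v:\pi(v)\ge\eta^2/(32C_1\sigma)\}$. Splitting according to whether $|V|>4C_1\sigma/\eta$ gives $\P(V\notin\cV)\le\eta/4+\eta/4$.\fin

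\paragraph{Proof of Lemma~\ref{lem:max}.}
Let $\mu$ be the midpoint of $I$. For $0\le t\le|I|/2$, the process
\[
M_+(t)=\frac1{1-t}\sum_i\xi_i\big\{\ind(\mu<X_{i,j}\le\mu+t)-t\big\}
\]
is a martingale, and so is its analogue $M_-$ to the left of $\mu$. We have $S_j(I)\le2\max_\pm\sup_t|M_\pm(t)|$. Doob's $L^2$ inequality for $e^{\lambda|M_\pm|}$ gives
\[
\E e^{\lambda S_j(I)}\le4\sum_\pm\E e^{2\lambda|M_\pm(|I|/2)|}.
\]
Each $M_\pm(|I|/2)$ is a sum of $n$ independent centered variables, bounded by $1$ and with variance at most $|I|$. The claim follows from $e^{|x|}\le e^x+e^{-x}$.\fin

\paragraph{Proof of Lemma~\ref{lem:pl}.}
\emph{Step 1: a deterministic inequality.} Almost surely the $V_i$ are distinct, and their order is the reverse of that of the $T_i$. In this step, $i$ ranges over the observed events. Put
\[
H_i=\log\sum_{k:Z_k\ge Z_i}e^{\kappa f(X_k)},\quad\pi_i=e^{\kappa f(X_i)-H_i},\quad G_i=H_i-\log\frac nu,\quad x_i=G_i-\kappa f(X_i).
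\]
Then $G_i$ is a nondecreasing function of $V_i$, and
\[
nL(f)\le\sum_i|x_i|,\qquad\sum_ix_i=n\ell_n(f)-m\log\frac nu,\qquad\pi_i=\frac une^{-x_i}.
\]
If $Z_i<Z_{i'}$, then $e^{H_{i'}}\le e^{H_i}(1-\pi_i)\le e^{H_i-\pi_i}$. The intervals $(G_i-\pi_i,G_i]$ are therefore disjoint. Their lengths are at most one, so
\[
\sum_i\frac{\pi_i}{(1+|G_i|/u)^2}\le4\int_\R\frac{dx}{(1+|x|/u)^2}=8u .
\]
With $y_i=\log(1+|G_i|/u)$, this reads $\sum_ie^{-x_i-2y_i}\le8n$. Moreover,
\[
(-x_i)_+\le e^{-x_i-2y_i}+2y_i,\qquad y_i\le\log(1+\kappa|f(X_i)|/u)+|x_i|/u .
\]
Insert these bounds in $|x_i|=x_i+2(-x_i)_+$, sum over $i$, and use $4/u\le1/2$. We obtain
\begin{equation}\label{eq:det}
\tfrac12L(f)\le\ell_n(f)-\frac mn\log\frac nu+16+4P_n\log(1+\kappa|f|/u).
\end{equation}

\emph{Step 2: the value at $\fs$.} For $l\in\mathbb Z$, let $\Theta_l=\sum_{k=1}^nE_k\ind(l-1<V_k\le l)$. For $r\in\{1,2,4\}$, let $a_{r,l}=\E[E_1^r\ind(l-1<V_1\le l)]$. Conditioning on $E_1$ and using Lemma~\ref{lem:design}(ii) gives $a_{r,l}\le C/\sigma$. Also $\sum_la_{r,l}=r!$. Therefore
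\[
\sum_l\E(\Theta_l-\E\Theta_l)^4\le C\sum_l(na_{4,l}+n^2a_{2,l}^2)\le C(n+n^2/\sigma).
\]
Since $\sigma^2\le An$, Markov's inequality shows that $\sup_l\Theta_l\le Cn/\sigma$ with probability at least $1-Cn^{-1/2}$. For an observed event $i$, the inequality $Z_k\ge Z_i$ implies $V_k\le V_i$. Hence
\[
\sum_{k:Z_k\ge Z_i}e^{\kappa\fs(X_k)-\kappa\fs(X_i)}\le\frac1{E_i}\sum_{k:V_k\le V_i}E_ke^{V_k-V_i}\le\frac{Cn}{\sigma E_i}.
\]
With high probability $\sum_i|\log E_i|\le Cn$, and so $\ell_n(\fs)\le(m/n)\log(n/\sigma)+C$. Together with \eqref{eq:det}, this proves the lemma.\fin

\paragraph{Proof of Lemma~\ref{lem:count}.}
By Lemma~\ref{lem:geometry}(ii), an $L^2$ ball of radius $t$, with any center $\varphi_0$, contains at most $C(1+\sigma^2t^2)^k(1+\sigma t)^k$ elements of $\cN_1$ with $k$ cut-points. Put $\lambda=\sigma^2/D^2$. Summing over shells of width $\lambda^{-1/2}$ gives
\begin{equation}\label{eq:one}
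\sum_{\varphi\in\cN_1:K(\varphi)=k}e^{-\lambda\norm{\varphi-\varphi_0}^2/2}\le CD^{3k},\qquad0\le k\le1/\delta .
\end{equation}
For each $\tilde f$ to be counted, round $\alpha(\tilde f)$ to a multiple $\alpha$ of $1/\sigma$. By \eqref{eq:cell}, there are at most $C\sigma$ possible values of $\alpha$. We have $\kappa\norm{\tilde f-\alpha\fs}\le CD$, and thus $\lambda\norm{\tilde f-\alpha\fs}^2\le Cn$. For a given $\alpha$, the number of such $\tilde f$ is therefore at most
\[
e^{Cn}D^Q\prod_{j=1}^p\ \sum_{\varphi\in\cN_1}e^{-\lambda\norm{\varphi-\alpha\fs_j}^2}D^{-3K(\varphi)-2\gamma\ind(\varphi\ne0)} .
\]
By \eqref{eq:one}, each of the $\st\le An$ factors with $\fs_j\ne0$ is at most $C$. Since $\norm\varphi^2\ge c$ for $\varphi\ne0$, each of the other factors is at most $1+Ce^{-c\lambda}D^{-2\gamma}$. Finally, $p\le n(n\kappa^2)^\gamma\le Cn\sigma^{2\gamma}$. The product of these other factors is thus at most $\exp(Cn\lambda^\gamma e^{-c\lambda})\le e^{Cn}$.\fin

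\paragraph{Proof of Lemma~\ref{lem:fluct}.}
For every function $g$, we have $nP_n|g|=\max_\xi\sum_i\xi_ig(X_i)$, where $\xi$ ranges over $2^n$ sign vectors. By Markov's inequality and a union bound, it suffices to show that, for fixed $\xi$,
\[
\E\exp\Big\{\sup_f\kappa\sum_i\xi_i(f-\tilde f)(X_i)\Big\}\le C^n,\qquad
\E\exp\Big\{\frac{\kappa\sum_i\xi_ig(X_i)}{1+\kappa\norm g}\Big\}\le C^n .
\]
Each exponent is a sum $\sum_j\Xi_j$, where $\Xi_j$ depends only on the $j$th column of the design. The underlying Gaussian columns have covariance $\Sigma\otimes I_n\preceq AI_{np}$. By \eqref{eq:cdp}, each expectation is at most $\prod_j(\E e^{A\Xi_j})^{1/A}$.

In the first case, $\Xi_j=0$ unless $\tilde f_j\ne0$, which happens for at most $n$ features. For these,
\[
\Xi_j\le\sum_{k\le K(\tilde f_j)}\Big\{\frac\kappa\sigma S_j([0,1])+\kappa bS_j(I_k)\Big\},
\]
where the $I_k$ are fixed intervals of length at most $\sigma^{-2}$. Since $n\kappa^2/\sigma^2\le A$, Lemma~\ref{lem:max} and H\"older's inequality give $\E e^{A\Xi_j}\le C$. In the second case, $\Xi_j$ is a sum of independent, bounded, centered variables, so that $\E e^{A\Xi_j}\le\exp\{Cn\kappa^2\norm{g_j}^2/(1+\kappa\norm g)^2\}$. In both cases the product is at most $C^n$.\fin

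\section{Proof of Theorem~\ref{th:lower}}\label{app:lower}

We show that the data carry only $O(n)$ nats of information about any small block of groups. The second-moment computation is in the spirit of the energy method for projections \citep{kaufman}. \citet{reeves} also obtain their impossibility result by comparison with a model in which the response is independent of the design.

Partition the $\st$ groups into at most $\lceil2/\varepsilon\rceil$ blocks, each with at most $\varepsilon\st$ groups. Fix a block, and let $\vartheta$ collect its active features, cut-points and jumps. Let $f'$ agree with $\fs$ on this block, and be drawn afresh from $\Pi$ on the other $s'$ groups. Put
\[
Q'=(3q+2\gamma)s'\ge(1-\varepsilon)(3\Ks+2\gamma\st),
\]
and note that $Q'\le Cn$.

\paragraph{Step 1: the distance between two draws.}
Consider a redrawn group, and let $\rho^2$ be its contribution to $\norm{\fs-f'}^2$. If the two active features differ, then $\rho^2\ge c$. They coincide with probability $1/N$, and conditionally on this Lemma~\ref{lem:geometry}(ii) gives $\P(\rho\le t)\le Ct^{3q}$. Moreover, $N\ge c\max(1,p/n)\ge c\sigma^{2\gamma}$. For $1\le\lambda\le\sigma^2$, it follows that
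\[
\E e^{-\lambda\rho^2}\le e^{-c\lambda}+CN^{-1}\lambda^{-3q/2}\le C\lambda^{-(3q+2\gamma)/2}.
\]
For $1\le t\le\sigma$, take $\lambda=\sigma^2/t^2$. Since the groups are independent,
\[
\P(\kappa\norm{\fs-f'}\le t)\le e^{\Ks}\E e^{-\lambda\norm{\fs-f'}^2}\le C^n(t/\sigma)^{Q'}.
\]
Summing over dyadic values of $t$ gives
\begin{equation}\label{eq:energy}
\E\Big(\frac\sigma{1+\kappa\norm{\fs-f'}}\Big)^{Q'}\le C^n .
\end{equation}

\paragraph{Step 2: a likelihood ratio.}
Let $O_i=V_i$ if $\Delta_i=1$, and $O_i=\dagger$ otherwise. Since the baseline is fixed, the data are almost surely a function of $(X_i,U_i,O_i)_{i\le n}$. We give these variables to the procedure. Given $\fs$, $X_i$ and $U_i$, the variable $O_i$ has mass at most one at $\dagger$, and density at most $\chi(\kappa\fs(X_i)-v)$ on $\R$.

Define a reference law $\P_0$ under which $\vartheta$, the pairs $(X_i,U_i)$ and the $O_i$ are all independent. The first two keep their laws, while $O_i$ has mass $1/2$ at $\dagger$ and density $e^{-|v|/\sigma}/(4\sigma)$ on $\R$. The density $\mathcal L$ of the true law of $(\vartheta,(X_i,U_i,O_i)_i)$ with respect to $\P_0$ satisfies
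\[
\mathcal L\le4^n\exp\Big(\sum_i\frac{|V_i|}\sigma\Big)\Psi,\qquad
\Psi=\E'\prod_{i:\Delta_i=1}\sigma\chi\big(\kappa f'(X_i)-V_i\big),
\]
where $\E'$ integrates over the redrawn groups.

Under the true law, $\kappa f'(X_i)-V_i=\kappa(f'-\fs)(X_i)+\log E_i$. Given $\fs$ and $f'$, these $n$ variables are independent, and Lemma~\ref{lem:design}(ii) gives
\[
\E\big[\sigma\chi(\kappa f'(X_i)-V_i)\mid\fs,f'\big]\le\frac{C_1\sigma}{1+\kappa\norm{\fs-f'}} .
\]
Since $\kappa\norm{\fs-f'}\le C\sigma$, we can choose $C_1$ so that the right side is always at least one. On $\{m\le Q'\}$, bound the product over the events by the sum, over all $I\subset\{1,\dots,n\}$ with $|I|\le Q'$, of the products over $I$. By \eqref{eq:energy},
\[
\E[\Psi\ind(m\le Q')]\le2^n\,\E\Big(\frac{C_1\sigma}{1+\kappa\norm{\fs-f'}}\Big)^{Q'}\le C^n .
\]
Also $\E(V_i^2\mid\fs)\le C\sigma^2$, so $\sum_i|V_i|\le Cn\sigma$ with high probability by Chebyshev's inequality. By Markov's inequality, there is a constant $C_2$ such that $\P(m\le Q',\,\mathcal L>C_2^n)\to0$. Thus, for every event $\mathcal E$ determined by $\vartheta$ and the list,
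\begin{equation}\label{eq:change}
\P(\mathcal E,\ m\le Q')\le C_2^n\,\P_0(\mathcal E)+o(1).
\end{equation}

\paragraph{Step 3: guessing under the reference law.}
Say that a group is hit if one of its cut-points is counted in $F(h)$. Under $\P_0$, the list is independent of $\vartheta$. Given the list, the groups of the block are hit independently, and a group with $k$ listed pairs is hit with probability at most $Ckh/N$. These probabilities sum to at most $Cnh/N$. For an integer $1\le u\le\st$, the probability of at least $u$ hits is therefore at most
\[
\frac{(Cnh/N)^u}{u!}\le e^n\Big(\frac{Ch}N\Big)^u\le C^n\Big(\frac{\st h}{2p}\Big)^u,
\]
and it is zero for $u>\st$. Choose $u=\lceil C_3n/\log\{2p/(\st h)\}\rceil$, with $C_3$ so large that this bound is at most $(eC_2)^{-n}$. By \eqref{eq:change}, with high probability $m\le Q'$ implies that the block has at most $u-1$ hits. There are boundedly many blocks, and each group has $q$ cut-points. This proves the bound on $F(h)$.

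For the last assertion, an estimator that returns more than $2\Ks$ cut-points has $\err(\widehat\cM)\ge1$. Otherwise, use its output as a list, and take a constant $h$ for which the bound gives $F(h)\le\Ks/2$. At least $\st/2$ features then have Hausdorff error at least $h$.\fin

\section{Proof of Theorem~\ref{th:algo}}\label{app:algo}

Put $\nu^2=\st\log(e+p/\st)/n\le1/C_0$, and note that $\Ks/n\le C\nu^2$. The constants below do not depend on $C_0$, which is chosen last. For $1\le R\le A\st$, let $\cG(R)$ be the set of additive step functions $f_j=\sum_x\theta_{j,x}\psi_x$ such that
\[
\max_j\TV(f_j)\le B,\qquad\sum_{j,x}d(x,\cM_j^\star)|\theta_{j,x}|\le3BR .
\]
These functions satisfy $\sum_j\TV(f_j)\le B\st+3BR$. Hence $\sup|f|\le C\Ks$, $\norm f^2\le C\Ks$ and $|\alpha(f)|\le C$.

For a class $\mathcal K$ of functions of $(X,V)$, let $\Rad(\mathcal K)=\E\sup_{g\in\mathcal K}n^{-1}\sum_i\xi_ig(X_i,V_i)$, where the $\xi_i$ are independent random signs. We use two standard facts. Composing with $r$-Lipschitz maps, which may depend on $i$, multiplies the expectation over the signs by at most $r$ \citep[the contraction principle of][]{ledoux}. Also, if the functions take values in $[0,M]$, then symmetrization and the bounded differences inequality give
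\begin{equation}\label{eq:unif}
\P\Big(\sup_{g\in\mathcal K}(P_ng-\E g)>2\Rad(\mathcal K)+z\Big)\le e^{-2nz^2/M^2}.
\end{equation}

\begin{lemma}\label{lem:rad}
If $\nu\le1$, then
\[
\Rad\big\{f-\alpha\fs:f\in\cG(R),\ \alpha\in\R,\ \norm{f-\alpha\fs}\le t\big\}\le C\nu(t+\sqrt R).
\]
\end{lemma}

\paragraph{Proof of Lemma~\ref{lem:rad}.}
Construct $\bar f$ by moving each jump of $f_j$ to the nearest point of $\cM_j^\star$, with $\bar f_j=0$ if that set is empty. By the Cauchy--Schwarz inequality,
\[
\norm{f-\bar f}^2\le\sum_j\Big(\sum_x|\theta_{j,x}|\sqrt{d(x,\cM_j^\star)}\Big)^2\le3B^2R .
\]
The function $\bar f-\alpha\fs$ lies in a fixed space of dimension $\Ks$. By Lemma~\ref{lem:design}(i), its norm in $L^2(\P)$ is at most $C(t+\sqrt R)$. Expanding in an orthonormal basis bounds its contribution by $C(t+\sqrt R)\sqrt{\Ks/n}$. It remains to treat $f-\bar f$. We use Lemma~\ref{lem:max} conditionally on the signs, together with $z_+\le e^{\lambda z}/\lambda$.

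\emph{Active features.} Let $h=R/\Ks$ and $\lambda=(nh)^{-1/2}\le\sqrt A$. For $\mu\in\cM_j^\star$, put $I_l=[\mu-2^lh,\mu+2^lh]\cap[0,1]$ and
\[
\Upsilon_{j,\mu}=\sum_{l\ge0}\big(S_j(I_l)-C_12^l/\lambda\big)_+ .
\]
For $C_1$ large enough, $\E\Upsilon_{j,\mu}\le(16/\lambda)\sum_le^{-2^l}\le C/\lambda$. Taking the smallest $l$ with $x\in I_l$ shows that, for every $x$,
\[
\Big|\sum_i\xi_i(\psi_x-\psi_\mu)(X_{i,j})\Big|\le\Upsilon_{j,\mu}+\frac C\lambda\Big(1+\frac{|x-\mu|}h\Big).
\]
Multiply by $|\theta_{j,x}|$ and sum. The contribution of the active features is at most
\[
\frac1n\Big\{B\sum_{j,\mu}\E\Upsilon_{j,\mu}+\frac C\lambda\Big(B\st+\frac{3BR}h\Big)\Big\}\le\frac{C\Ks}{n\lambda}=C\sqrt{\frac{\Ks R}n}\le C\nu\sqrt R .
\]

\emph{Inactive features.} Let $\Lambda=\log(e+p/R)$ and $\lambda=\sqrt{\Lambda/n}$. The map $x\mapsto x\log(e+p/x)$ is increasing, so $\lambda\le1$ and $R\Lambda\le An\nu^2$. For $C_2$ large enough,
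\[
\E\big(S_j([0,1])-C_2\Lambda/\lambda\big)_+\le16e^{-\Lambda}/\lambda\le16R/(p\lambda).
\]
The total variations of the inactive components are each at most $B$, and sum to at most $3BR$. Their contribution is thus at most $CR\Lambda/(n\lambda)\le C\nu\sqrt R$.\fin

\paragraph{Proof of Theorem~\ref{th:algo}.}
We work on the event $\{m\ge n/A\}$.

\emph{Step 1: consequences of a good likelihood.} Fix $u\ge8$. For $f\in\cG(\bar s)$, the function $\log(1+\kappa|f|/u)$ is bounded by $C\log n$. By contraction, Lemma~\ref{lem:rad} with $t=C\sqrt{\Ks}$, and \eqref{eq:unif}, with high probability
\[
P_n\log(1+\kappa|f|/u)\le1+\frac{\kappa\sqrt A\norm f+C\nu\sigma}u\qquad\text{for all }f\in\cG(\bar s).
\]
Suppose in addition that $\ell_n(f)\le\ell_n(\fs)+1$. Lemma~\ref{lem:pl} with $u=\sigma$ gives $L(f)\le C$. With $u=c_1\sigma$, where $c_1<1$, it gives
\[
0\le C+\frac{\log c_1}A+\frac{4(\kappa\sqrt A\norm f+C\nu\sigma)}{c_1\sigma}.
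\]
Choose $c_1$ so that the first two terms sum to at most $-8$, and take $\nu$ so small that $C\nu\le c_1$. Then every such $f$ satisfies
\begin{equation}\label{eq:step1}
L(f)\le C,\qquad\norm f\ge c\sqrt{\Ks}.
\end{equation}

\emph{Step 2: a lower bound for $L$.} We show that, with high probability, for every radius $R$ used by the algorithm,
\begin{equation}\label{eq:step2}
D(f)\le C\big(1+L(f)+\kappa\nu\sqrt R\big)\qquad\text{for all }f\in\cG(R).
\end{equation}
The argument is a form of the small-ball method of \citet{mendelson}. Take $\eta=1/(4A)$ in Lemma~\ref{lem:design}(iii). Fix $R$ and a power of two $D$, and put $r=\eta D/C_\eta$. It suffices to treat the functions with $D\le D(f)<2D$ when $r\ge\max(1,C_3\kappa\nu\sqrt R)$, for a large constant $C_3$. Let $\zeta(z)=(1-|z|)_+$, and let $\mathcal K$ consist of the functions
\[
(x,v)\mapsto\ind(v\in\cV)\,\zeta\Big(\frac{\kappa f(x)-G(v)}r\Big),
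\]
where $f\in\cG(R)$, $D\le D(f)<2D$, and $G$ is nondecreasing and integer-valued with $|G|\le C\Ks$. By Lemma~\ref{lem:design}(iii), each has expectation at most $\eta$.

To bound $\Rad(\mathcal K)$, write $f=\alpha\fs+g$ with $|\alpha|\le C$ and $\norm g\le2D/\kappa$. Rounding $\alpha$ to a multiple of $n^{-2}$, while keeping $g$, changes the function by at most $C/n$. The number of nondecreasing sequences of length $n$ with $M$ possible values is at most $\binom{n+M}M\le e^{M+\sqrt{nM}}$. Given the data, there are thus at most $Cn^2e^{C\nu n}$ pairs $(\alpha,(G(V_i))_i)$. For each pair, contraction bounds the expected supremum over $g$ by $\kappa/r$ times that of the linear process in Lemma~\ref{lem:rad}. Changing one sign changes this supremum by at most $2/n$, so it is sub-Gaussian with variance factor $1/n$. Taking the maximum over the pairs, and then the expectation over the data, gives
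\[
\Rad(\mathcal K)\le\frac{C\nu(D+\kappa\sqrt R)}r+C\sqrt{\nu+\frac{\log n}n}\le\frac\eta4
\]
if $C_3$ is large and $\nu$ is small. By \eqref{eq:unif}, all elements of $\mathcal K$ have empirical mean at most $2\eta$, except with probability $e^{-n\eta^2/2}$.

Truncating and rounding the function $G$ that attains $L(f)$ costs at most one. We also have $|z|\ge r\{1-\zeta(z/r)\}$, and at most $\eta n$ of the $V_i$ lie outside $\cV$. Hence
\[
L(f)+1\ge r\,(m/n-\eta-2\eta)\ge\eta r\ge cD .
\]
Since $D(f)\le C\sigma$, there are $O(\log^2n)$ pairs $(R,D)$ to consider. A union bound proves \eqref{eq:step2}.

\emph{Step 3: contraction of the error.} Let $f^\circ$ be obtained by rounding the cut-points of $\fs$ to the grid. With probability at least $1-\Ks/n^2$, no observed feature value lies between a cut-point and its rounding. Then $f^\circ-\fs$ is constant on the sample, and $\ell_n(f^\circ)=\ell_n(\fs)$.

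We show by induction that $\sum_j\cH(\widehat\cM_j,\cM_j^\star)\le R$ at the start of every pass. This holds initially because $\st\le\bar s$. Suppose that it holds at a given pass. The weighted total variation of $f^\circ$ is at most $BR+B\st n^{-3}\le2BR$, so $f^\circ$ satisfies \eqref{eq:constraints}. The solution $f$ therefore has $\ell_n(f)\le\ell_n(\fs)+1$. Moreover,
\[
d(x,\cM_j^\star)\le d(x,\widehat\cM_j)+\cH(\widehat\cM_j,\cM_j^\star),
\]
so $f\in\cG(R)\subset\cG(\bar s)$. These classes are deterministic, so \eqref{eq:step1} and \eqref{eq:step2} apply although the weights depend on the data. They give
\[
\norm{f-\alpha(f)\fs}\le C(1/\kappa+\nu\sqrt R)\le C(1/\sigma+\nu)\sqrt{\Ks}.
\]
For small $\nu$, comparison with \eqref{eq:step1} shows that $|\alpha(f)|\ge\alpha_0$, for a constant $\alpha_0>0$. Set $\tau=\alpha_0aw/2$. By Lemma~\ref{lem:geometry}(i), the updated sets satisfy
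\[
\st\err(\widehat\cM)\le C_4(\kappa^{-2}+\nu^2R)\le2C_4R/C_0,
\]
where we used $R>C_0/\kappa^2$ and $\nu^2\le1/C_0$. Choose $C_0\ge\max(1,4C_4)$, large enough for the earlier conditions on $\nu$. The right side is then at most $R/2$, which completes the induction.

At least one pass is made, since $\kappa^2\st\to\infty$. In the last pass $R/2\le R_{\min}$, so the output satisfies $\st\err(\widehat\cM)\le C_0/\kappa^2$.\fin

\end{appendices}

\begin{thebibliography}{99}\small

\bibitem[Alaya et~al.(2019)]{alaya}
M.~Z. Alaya, S.~Bussy, S.~Ga\"iffas and A.~Guilloux. Binarsity: a penalization for one-hot encoded features in linear supervised learning. \emph{J. Mach. Learn. Res.}, 20(118), 2019.

\bibitem[Altman et~al.(1994)]{altman}
D.~G. Altman, B.~Lausen, W.~Sauerbrei and M.~Schumacher. Dangers of using ``optimal'' cutpoints in the evaluation of prognostic factors. \emph{J. Natl. Cancer Inst.}, 86, 1994.

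\bibitem[Bussy et~al.(2022)]{bussy}
S.~Bussy, M.~Z. Alaya, A.-S. Jannot and A.~Guilloux. Binacox: automatic cut-point detection in high-dimensional Cox model with applications in genetics. \emph{Biometrics}, 78, 2022. We refer to the version arXiv:1807.09813.

\bibitem[Cand\`es et~al.(2008)]{candes}
E.~J. Cand\`es, M.~B. Wakin and S.~P. Boyd. Enhancing sparsity by reweighted $\ell_1$ minimization. \emph{J. Fourier Anal. Appl.}, 14, 2008.

\bibitem[Chen et~al.(2015)]{chen}
W.-K. Chen, N.~Dafnis and G.~Paouris. Improved H\"older and reverse H\"older inequalities for Gaussian random vectors. \emph{Adv. Math.}, 280, 2015.

\bibitem[Esseen(1966)]{esseen}
C.-G. Esseen. On the Kolmogorov--Rogozin inequality for the concentration function. \emph{Z. Wahrsch. Verw. Gebiete}, 5, 1966.

\bibitem[Gamarnik and Zadik(2017)]{gamarnik}
D.~Gamarnik and I.~Zadik. High dimensional regression with binary coefficients. Estimating squared error and a phase transition. \emph{Conference on Learning Theory}, 2017.

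\bibitem[Genzel et~al.(2020)]{genzel}
M.~Genzel, M.~M\"arz and R.~Seidel. Compressed sensing with 1D total variation: breaking sample complexity barriers via non-uniform recovery. arXiv:2001.09952, 2020.

\bibitem[Huang et~al.(2013)]{huang}
J.~Huang, T.~Sun, Z.~Ying, Y.~Yu and C.-H. Zhang. Oracle inequalities for the lasso in the Cox model. \emph{Ann. Statist.}, 41, 2013.

\bibitem[Kaufman(1968)]{kaufman}
R.~Kaufman. On Hausdorff dimension of projections. \emph{Mathematika}, 15, 1968.

\bibitem[Kong and Nan(2014)]{kong}
S.~Kong and B.~Nan. Non-asymptotic oracle inequalities for the high-dimensional Cox regression via lasso. \emph{Statist. Sinica}, 24, 2014.

\bibitem[Kosorok and Song(2007)]{kosorok}
M.~R. Kosorok and R.~Song. Inference under right censoring for transformation models with a change-point based on a covariate threshold. \emph{Ann. Statist.}, 35, 2007.

\bibitem[Ledoux and Talagrand(1991)]{ledoux}
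M.~Ledoux and M.~Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.

\bibitem[Lin et~al.(2017)]{lin}
K.~Lin, J.~Sharpnack, A.~Rinaldo and R.~J. Tibshirani. A sharp error analysis for the fused lasso, with application to approximate changepoint screening. \emph{Advances in Neural Information Processing Systems}, 2017.

\bibitem[Mendelson(2015)]{mendelson}
S.~Mendelson. Learning without concentration. \emph{J. ACM}, 62, 2015.

\bibitem[Ninomiya(2015)]{ninomiya}
Y.~Ninomiya. Change-point model selection via AIC. \emph{Ann. Inst. Statist. Math.}, 67, 2015.

\bibitem[Peduzzi et~al.(1995)]{peduzzi}
P.~Peduzzi, J.~Concato, A.~R. Feinstein and T.~R. Holford. Importance of events per independent variable in proportional hazards regression analysis II. \emph{J. Clin. Epidemiol.}, 48, 1995.

\bibitem[Petersen et~al.(2016)]{petersen}
A.~Petersen, D.~Witten and N.~Simon. Fused lasso additive model. \emph{J. Comput. Graph. Statist.}, 25, 2016.

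\bibitem[Pons(2003)]{pons}
O.~Pons. Estimation in a Cox regression model with a change-point according to a threshold in a covariate. \emph{Ann. Statist.}, 31, 2003.

\bibitem[Reeves et~al.(2019)]{reeves}
G.~Reeves, J.~Xu and I.~Zadik. The all-or-nothing phenomenon in sparse linear regression. arXiv:1903.05046, 2019.

\bibitem[Safari et~al.(2025)]{safari}
A.~Safari, H.~Helisaz and P.~Loewen. biniLasso: automated cut-point detection via sparse cumulative binarization. arXiv:2503.16687, 2025.

\bibitem[Wu and Verd\'u(2012)]{wu}
Y.~Wu and S.~Verd\'u. Optimal phase transitions in compressed sensing. \emph{IEEE Trans. Inform. Theory}, 58, 2012.

\bibitem[Ye et~al.(2022)]{ye}
H.~Ye, X.~Zhang and H.~Zhou. A modern theory for high-dimensional Cox regression models. arXiv:2204.01161, 2022.

\end{thebibliography}
\end{document}
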